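# Deep Mean-Field Bayesian Neural Networks Ignore Their Inputs Below a Sharp Number of Observations per Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational inference makes Bayesian neural networks tractable, but with odd activations it ignores the data once the network is wide enough. The known bounds on this effect deteriorate exponentially with depth, and Coker et al. (2022) asked whether that dependence can be improved. We determine how far it can be improved for tanh-like networks of width $M$ and depth $L\gg\log M$. There is a constant $c_*\in(0,\infty)$, depending only on the activation, with two properties. For $c<c_*$, every mean-field distribution within $cLM$ nats of the prior forgets its input exponentially fast in the depth. For $c>c_*$ and $L=e^{o(M)}$, a budget of $cLM$ nats suffices to approximate any continuous function. The optimal variational posterior therefore has an *all-or-nothing transition*. Below a critical number of observations per neuron, it predicts the average label everywhere, with vanishing variance. Above that number, it fits the data. As the gain of the activation grows, $c_*\to\pi/4$. Finally, we exhibit networks for which exact inference has no such threshold.

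## 1 INTRODUCTION

Posteriors of Bayesian neural networks (BNNs) are intractable, and mean-field variational inference (MFVI) replaces them by a product of Gaussians. Coker et al. (2022) proved that this can discard the data altogether. For odd Lipschitz activations, they bound the variation of the predictive mean, under any mean-field distribution at Kullback–Leibler (KL) divergence $K\ge1$ from the prior, by a quantity of order
$$C^L K^{(L+1)/2}M^{-1/2}.$$
Here $M$ is the width, $L$ is the number of hidden layers, and $C>1$. With $N$ observations the optimal posterior has $K=O(N)$, so their analysis applies when $M\gg N^{L+1}$. It says nothing beyond logarithmic depth. They leave open whether the dependence on $L$ can be improved, and whether depth hastens or delays the collapse.

We show that beyond logarithmic depth, the exponentially growing factor can be replaced by an exponentially decaying one. The new bound holds for $K$ up to a constant multiple of $LM$, the number of hidden neurons. We identify the best constant and give a construction that attains it.

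The constant is easiest to understand when the activation is close to the sign function. Random weights expose each neuron to noise of variance about one, so a small signal passes through it with slope at most $\sqrt{2/\pi}$. Undoing this loss takes a matrix of weight means with norm $\sqrt{\pi M/2}$, which costs $\pi M/4$ nats in every layer. A general mean-field distribution has other options. It can encode signals in variances, remove the noise from a few neurons, or concentrate its budget in a few layers. Our lower bound covers all of these. Our construction shows that, to leading order, transmitting a whole regression function costs no more than transmitting one bit. This is why the transition is discontinuous.

## 2 RELATED WORK

**Collapse of MFVI.** The closest work is Coker et al. (2022), whose model we adopt. Huix et al. (2022) study how tempering must scale with width in shallow networks. Zhang and Randrianarisoa (2026) find sharp tempering transitions for linear networks with one hidden layer. These results concern fixed depth. Foong et al. (2020) and Farquhar et al. (2020) give expressiveness results for deeper mean-field networks, and the latter argue that depth makes the approximation less restrictive. We quantify the KL cost of using that expressiveness at large depth.

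**Signal Propagation.** Poole et al. (2016) and Schoenholz et al. (2017) describe the ordered and chaotic phases of random networks through recursions for variances and correlations. Schoenholz et al. also observe that dropout noise limits the depth to which signals travel. Our recursion is a controlled version of theirs. Carrying a signal along a low-rank mean added to random weights is familiar from Mastrogiuseppe and Ostojic (2018).

**Noisy Circuits.** Repeatedly restoring a signal in a noisy circuit is due to von Neumann (1956). Evans and Schulman (1999) prove that information decays with depth in sufficiently noisy circuits, and Zhou et al. (2021) treat noisy binary networks. Makur et al. (2020) find sharp noise thresholds for broadcasting a bit through random layered graphs. In those settings the noise is prescribed. Here the variational distribution chooses both signal and noise, under one global budget.

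**Techniques.** We use the local reparameterization of Kingma et al. (2015), a counting argument in the style of Pliss (1972), and the drift-and-overlap proof of Harris's theorem by Hairer and Mattingly (2011). We prove the versions that we need.

## 3 BACKGROUND

**Networks.** For $x\in\mathbb R^D$, let $h_l=\phi(z_l)\in\mathbb R^M$ and
$$z_1=\tfrac1{\sqrt D}W_1x+b_1,\qquad z_l=\tfrac1{\sqrt M}W_lh_{l-1}+b_l\quad(2\le l\le L),\qquad f(x)=\tfrac1{\sqrt M}W_{L+1}h_L+b_{L+1}\in\mathbb R .$$
Under the prior $P$, all parameters are independent standard Gaussians.

**Activations.** Throughout, $\phi$ is *S-shaped*: odd, bounded, nonzero, nondecreasing, Lipschitz, and concave on $[0,\infty)$. We write $H=\sup\phi$, and $\Lambda\ge1$ is a Lipschitz constant. The class contains tanh, erf, arctan and hard tanh. It is closed under $\phi\mapsto a\phi(g\,\cdot)$ for $a,g>0$, which absorbs other choices of hidden-layer prior variances.

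**Variational Inference.** A mean-field distribution $Q$ is a Gaussian with positive diagonal covariance. A coordinate with mean $\mu$ and variance $s^2$ contributes $\frac12(\mu^2+r(s^2))$ to $\mathrm{KL}(Q,P)$, where
$$r(a)=a-1-\log a\ge(\sqrt a-1)^2 .$$
Given data $(x_n,y_n)_{n\le N}$ and noise variance $\sigma^2$, the evidence lower bound (ELBO) is, up to a constant,
$$-\frac1{2\sigma^2}\sum_n\mathbb E_Q(f(x_n)-y_n)^2-\mathrm{KL}(Q,P).$$
We write $Q^*$ for any maximizer. One exists by Coker et al. (2022, Appendix B).

## 4 THE VARIATIONAL POSTERIOR LEARNS ALL OR NOTHING

### 4.1 Gaussian Likelihood

The depth, the data and $\sigma^2$ may depend on $M$. Let $\bar y$ be the average label, and let $\tilde y_n$ be the average of all labels observed at the input $x_n$. We assume the following as $M\to\infty$.

- **(A1)** $L/\log M\to\infty$ and $(\log L)/M\to0$.
- **(A2)** The inputs lie in a fixed compact set $\mathcal X$. For a fixed continuous $f_0:\mathcal X\to\mathbb R$,
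$$\frac1N\sum_n(\tilde y_n-f_0(x_n))^2\to0,\qquad \frac1N\sum_n(f_0(x_n)-\bar y)^2\to v_f>0 .$$

Assumption (A2) covers noiseless labels on general designs and noisy labels on a replicated finite design. It also covers a fixed dataset under tempering, which amounts to decreasing $\sigma^2$.

**Theorem 1** (*All-or-nothing transition*). There is a constant $c_*=c_*(\phi)\in(0,\infty)$ with the following property. Assume (A1) and (A2), and suppose that
$$\frac{Nv_f}{2\sigma^2LM}\to c_0\in(0,\infty).$$

1. If $c_0<c_*$, then $\sup_{x\in\mathbb R^D}\mathbb E_{Q^*}(f(x)-\bar y)^2\to0$ and $\mathrm{KL}(Q^*,P)/(LM)\to0$.
2. If $c_0>c_*$, then $\frac1N\sum_n\mathbb E_{Q^*}(f(x_n)-f_0(x_n))^2\to0$ and $\mathrm{KL}(Q^*,P)/(LM)\to c_*$.

The critical sample size $2c_*\sigma^2LM/v_f$ depends on the regression problem only through its signal-to-noise ratio.

### 4.2 General Mean-Field Distributions

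Theorem 1 rests on two statements that involve no likelihood. The first is the improved bound.

**Theorem 2** (*Forgetting*). Let $c<c_*$. There are $C,\eta,M_0>0$, depending only on $\phi$ and $c$, such that the following holds for all $M\ge M_0$ and $L\ge1$. If $Q$ is mean-field and $\mathrm{KL}(Q,P)\le cLM$, then for all inputs $x,x'$,
$$\mathrm{TV}\big(\mathrm{Law}_Q\,h_L(x),\ \mathrm{Law}_Q\,h_L(x')\big)\le C\sqrt M\,e^{-\eta L},$$
$$\big|\mathbb E_Qf(x)^p-\mathbb E_Qf(x')^p\big|\le CM^{3/2}e^{-\eta L}\qquad(p=1,2).$$

The second shows that its range cannot be enlarged.

**Theorem 3** (*Matching construction*). Let $c>c_*$ and $\varepsilon>0$, and let $f_0$ be continuous on a compact set $\mathcal X$. There are $\eta,L_0,M_0>0$ such that, whenever $M\ge M_0$ and $L_0\le L\le e^{\eta M}$, some mean-field $Q$ satisfies
$$\mathrm{KL}(Q,P)\le cLM,\qquad \sup_{x\in\mathcal X}\mathbb E_Q(f(x)-f_0(x))^2\le\varepsilon .$$

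### 4.3 The Critical Constant

Let $Z\sim\mathcal N(0,1)$ and $G_p(\mu,v)=\mathbb E\,\phi(\mu+\sqrt vZ)^p$ for $p=1,2$. For $u\in\mathbb R^k$, write $|u|=\|u\|_2/\sqrt k$.

A *state* is a pair $X=(m,\rho)\in\mathbb R^k\times[0,H]$, with norm $|X|^2=|m|^2+\rho^2$. It records the signal entering a layer and the noise caused by its random weights. A *layer* of width $k$ is a triple $T=(\beta,s,A)$, with $\beta\in\mathbb R^k$, $s\in(0,\infty)^k$ and $A\in\mathbb R^{k\times k}$. It acts by $T(m,\rho)=(Au,\rho')$, where
$$u_i=G_1(m_i+\beta_i,\ \rho^2+s_i^2),\qquad \rho'^2=\frac1k\sum_iG_2(m_i+\beta_i,\ \rho^2+s_i^2).$$
Its cost is
$$\operatorname{cost}(T)=\frac12\|A\|_F^2+\frac1{2k}\sum_i\big(\beta_i^2+r(s_i^2)\big).$$

A *stack* is a finite sequence of layers of equal width. It acts by composition, and its cost is the sum of their costs. Let $\Gamma_n(c)$ be the supremum of the Lipschitz constants of all stacks of length $n$, of any width, with cost at most $cn$. We define
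$$c_*=\inf\Big\{c>0:\ \limsup_{n\to\infty}\tfrac1n\log\Gamma_n(c)\ge0\Big\}.\tag{1}$$

**Proposition 4** (*Size of the constant*). Every S-shaped activation satisfies
$$0<c_*\le\frac{H^2}{2\,(\mathbb E[Z\phi(HZ)])^2}.$$
Moreover, $c_*(\phi(g\,\cdot))\to\pi/4$ as $g\to\infty$.

### 4.4 Proof Sketch

**Step 1: Forgetting.** At a fixed input, the hidden layers form a Markov chain. The chain follows a stack up to errors of order $M^{-1/2}$, and all changes to the weight variances are absorbed into these errors. Below $c_*$, the stack contracts. The chains of two inputs then come within $O(M^{-1/2})$ of each other at a positive fraction of the layers. Each time, they can be coupled with probability bounded away from zero.

**Step 2: Transmission.** Above $c_*$, some long stack almost preserves an infinitesimal perturbation. We turn it into a relay for a small scalar signal. One further layer rounds the signal towards a grid. Its cost depends on the grid but not on the length of the relay, so it is negligible.

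**Step 3: Comparing ELBOs.** Ignoring the input loses $c_0LM$ in expected log likelihood. Using the input costs $c_*LM$ in KL divergence, and this already buys an arbitrarily good fit. The optimum takes the cheaper option.

Full proofs are in the appendix.

## 5 EXACT INFERENCE

The threshold cannot in general be blamed on the prior. Let $v_*$ be the unique solution of $v=1+G_2(0,v)$. The network is *chaotic* if
$$\chi=\mathbb E\,\phi'(\sqrt{v_*}Z)^2>1.$$
This holds for $\tanh(gz)$ with $g$ large, since $v_*\in[1,2]$ and $\chi$ is then of order $g$.

**Proposition 5** (*No threshold for the exact posterior*). Assume $\chi>1$, (A1), and (A2) with $\mathcal X$ finite. If $N/\sigma^2\to\infty$ at any rate, then the exact posterior $\Pi$ satisfies
$$\frac1N\sum_n\mathbb E_\Pi(f(x_n)-f_0(x_n))^2\to0.$$

For example, take $N/2$ copies of each of the observations $(-1,-1)$ and $(1,1)$, with $\sigma^2=1$. Exact inference fits them as soon as $N\to\infty$. MFVI fits them only once $N$ exceeds $2c_*LM$, which is about $\frac\pi2LM$ at high gain.

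## 6 DISCUSSION

**Does Depth Protect MFVI from Collapse?** For S-shaped activations under (A1), it does the opposite. The sample size needed to use the input grows linearly with depth. The collapsed limit in Theorem 1 also differs from the prior limit of Coker et al. (2022). The output layer has enough data to learn $\bar y$ and to remove its own variance, so the posterior over $f$ is confidently wrong.

**Can Tuning the Prior Help?** Changing the weight and bias variances by fixed factors changes $c_*$, but leaves it positive. In particular, the threshold persists at the edge of chaos, $\chi=1$.

**What Is Not Covered?** We do not treat unbounded activations or skip connections. We have not optimized the constants in Theorems 2 and 3, and we make no numerical claim about networks of practical size. The fitting statements in Theorem 1 and Proposition 5 concern the training inputs.

## 7 OPEN PROBLEMS

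At finite gain, a stack can move a signal between its means and its variances. This makes (1) difficult to evaluate.

**Open Problem 6.** Does $c_*(\tanh)$ have a closed form?

Skip connections offer a path that the weight noise does not attenuate, and unbounded activations let a network increase its signal without limit.

**Open Problem 7.** What replaces $c_*LM$ for residual networks and for ReLU networks?

---

## A Map of the Appendix and Preliminary Lemmas

Appendix B proves Proposition 4. Appendices C and D prove Theorems 2 and 3, and Appendix E deduces Theorem 1. Appendix F proves Proposition 5.

Write
$$V(v)=G_2(0,v),\qquad \gamma(v)=\partial_\mu G_1(0,v)=\mathbb E\,\phi'(\sqrt vZ).$$
Let $q_\phi\ge0$ be the largest fixed point of $V$.

**Lemma 8** (*Gaussian averages*). For $v>0$:

1. $G_1$ and $G_2$ are smooth, and $\partial_vG_p=\frac12\partial_\mu^2G_p$. As functions of $\mu$, they are real-analytic, nonconstant, and respectively odd and even. Also, $0<V(v)\le G_2(\mu,v)<H^2$.
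2. $0<vV'(v)<V(v)$. Hence $V(q)\ge q$ for $q\le q_\phi$, and $V(q)<q$ for $q>q_\phi$.
3. $\gamma$ is positive and nonincreasing.

*Proof.* The regularity in part 1 is that of the heat flow of a bounded function. The limits as $\mu\to\pm\infty$ show that neither function is constant. We have $G_2\ge V$ because $\phi^2$ is nondecreasing in $|z|$, and $\mathbb P(|\mu+\sqrt vZ|\le t)$ is largest at $\mu=0$.

For part 2, we have $vV'(v)=\mathbb E[Y\phi(Y)\phi'(Y)]$ with $Y=\sqrt vZ$. Concavity gives $0\le y\phi'(y)\le\phi(y)$ for almost every $y>0$. The first inequality is strict for small $y$, and the second is strict for large $y$. Thus $V(v)/v$ is strictly decreasing, and it tends to zero at infinity.

Part 3 holds because $\phi'$ is even, nonnegative, nonzero and nonincreasing in $|z|$. ∎

Layers are therefore smooth maps. The Lipschitz constant of a stack is the supremum of the norm of its Jacobian. We use dots for tangent vectors.

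**Lemma 9** (*Crude bounds*). The output $(m',\rho')$ of a layer satisfies $|m'|\le H\|A\|_F$. The maps $X\mapsto u$ and $X\mapsto\rho'$ are $\Lambda$-Lipschitz. For real $j>0$, a stack of length at most $j$ and cost at most $\kappa$ has Lipschitz constant at most
$$\big(\Lambda^2(1+2\kappa/j)\big)^{j/2}\le\Lambda^je^\kappa .$$

*Proof.* The first claim follows from $|u|\le H$. Regard $\phi(m_i+\beta_i+\sqrt{\rho^2+s_i^2}\,Z)$ as an element of $L^2$, with $i$ uniform on $\{1,\dots,k\}$. It is a $\Lambda$-Lipschitz function of $X$. Its conditional mean given $i$ is $u_i$, and its norm is $\rho'$. This proves the second claim, so a layer has Lipschitz constant at most $\Lambda(1+\|A\|_F^2)^{1/2}$. The last claim follows from the AM–GM inequality and the monotonicity of the bound in $j$. ∎

Call a layer *$B$-cheap* if its cost is at most $B$.

**Lemma 10** (*Noise floor*). For each $B>0$ there are $\eta_B>0$ and $n_B\in\mathbb N$ with the following properties. The output of any $B$-cheap layer has $\rho^2\ge\eta_B$. Once a trajectory has passed $n_B$ such layers, all later states have $\rho^2\ge q_\phi$, and the output of each later $B$-cheap layer has $\rho^2\ge q_\phi+\eta_B$.

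*Proof.* By Lemma 8, every layer satisfies
$$\rho'^2\ge\frac1k\sum_iV(\rho^2+s_i^2)\ge V(\rho^2)\ge\min(\rho^2,q_\phi).$$
In a $B$-cheap layer, at least half the indices have $r(s_i^2)\le4B$, and hence $s_i^2\ge a_B$ for some $a_B>0$. For such a layer, the lower bound improves by
$$\eta_B=\tfrac12\min_{0\le q\le H^2}\big(V(q+a_B)-V(q)\big)>0.$$
Take $n_B=\lceil H^2/\eta_B\rceil$. ∎

## B Proof of Proposition 4

**Upper bound.** Fix $\varepsilon>0$. Repeat the layer with $\beta=0$, $s^2=(\varepsilon,1,\dots,1)$ and $A=e_1e_1^\top/\gamma(H^2+\varepsilon)$. It preserves $m=0$, and there it multiplies the tangent $(e_1,0)$ by
$$\gamma(\rho^2+\varepsilon)/\gamma(H^2+\varepsilon)\ge1.$$
Its cost is $\frac12\gamma(H^2+\varepsilon)^{-2}+r(\varepsilon)/(2k)$. Let $k\to\infty$ and then $\varepsilon\to0$. The bound follows from $\gamma(H^2)=\mathbb E[Z\phi(HZ)]/H$.

**Positivity.** Choose $n_0\ge2$ such that
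$$\Lambda H\Big(\frac{H^2}{1+H^2}\Big)^{n_0-2}<\frac12 .$$
We claim that, for some $\delta>0$, every stack of length $n_0$ and cost at most $\delta$ is $\frac12$-Lipschitz.

Suppose not. Take stacks of length $n_0$ with costs tending to zero, together with initial states and unit tangents whose images have norm above $\frac12$. Let $(m_l,\rho_l)$ and $(\dot m_l,\dot\rho_l)$ be the state and tangent after $l$ layers. By Lemma 9, $|m_l|\to0$ and $|\dot m_l|\to0$ for $l\ge1$. Along a subsequence, all $\rho_l$ and $\dot\rho_l$ converge.

In every layer after the first, the empirical law of $(m_i+\beta_i,s_i)$ converges to the point mass at $(0,1)$. The function $G_2(\mu,\rho^2+s^2)$ and its $\rho$-derivative are continuous, and are bounded by $H^2$ and $2H\Lambda$. The limits therefore satisfy, for $l\ge1$,
$$\rho_{l+1}^2=V(1+\rho_l^2),\qquad |\dot\rho_{l+1}|=\frac{\rho_lV'(1+\rho_l^2)}{\rho_{l+1}}|\dot\rho_l|\le\frac{\rho_l\rho_{l+1}}{1+\rho_l^2}|\dot\rho_l| .$$
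Multiplying these inequalities and using $|\dot\rho_1|\le\Lambda$ gives $|\dot\rho_{n_0}|<\frac12$. This contradiction proves the claim.

Now cut a stack of length $n$ and cost at most $cn$ into blocks of length $n_0$ and a remainder. At most $cn/\delta$ blocks cost more than $\delta$. Applying Lemma 9 to these blocks and to the remainder gives
$$\limsup_n\tfrac1n\log\Gamma_n(c)\le-\Big(\frac1{n_0}-\frac c\delta\Big)\log2+\frac{cn_0}\delta\log\Lambda+c.$$
The right side is negative for small $c$, so $c_*>0$.

**High gain.** Suppose $q_\phi>0$, and put
$$\gamma_0=H\sqrt{\frac2{\pi q_\phi}},\qquad \zeta=\frac{H\sqrt{H^2-q_\phi}}{q_\phi}.$$
For bounded $F$, the derivatives of $\mathbb EF(\mu+\tau Z)$ in $\mu$ and $\tau$ are
$$\mathbb E[F(\mu+\tau Z)Z]/\tau\qquad\text{and}\qquad\mathbb E[F(\mu+\tau Z)(Z^2-1)]/\tau .$$
Let $\tau^2\ge q_\phi$. For $F=\phi$, their absolute values are at most $\gamma_0$ and $2\gamma_0$. For $F=H^2-\phi^2$, Lemma 8 gives $\mathbb EF^2\le H^2(H^2-q_\phi)$. By Cauchy–Schwarz, both absolute values are then at most $\sqrt{2q_\phi}\,\zeta$.

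Consequently, at any state with $\rho^2\ge q_\phi$,
$$|\dot m'|\le\gamma_0\|A\|_F\big(|\dot m|+2|\dot\rho|\big),\qquad|\dot\rho'|\le\zeta\big(|\dot m|+|\dot\rho|\big).$$
The norm $|\dot m|+2|\dot\rho|$ thus grows by a factor of at most $\gamma_0\|A\|_F+2\zeta$.

Consider a stack of length $n$ and cost at most $cn$, and let $B=c/\varepsilon$. At most $\varepsilon n$ layers are not $B$-cheap. By Lemma 10, every trajectory has $\rho^2\ge q_\phi$ after $j=\lceil\varepsilon n\rceil+n_B$ layers. Lemma 9 and Jensen's inequality give
$$\Gamma_n(c)\le3\big(\Lambda^2(1+2cn/j)\big)^{j/2}\Big(\gamma_0\sqrt{\tfrac{2cn}{n-j}}+2\zeta\Big)^{n-j}.$$
Let $n\to\infty$ and then $\varepsilon\to0$. The growth rate in (1) is at most $\log(\gamma_0\sqrt{2c}+2\zeta)$, so
$$c_*\ge\frac\pi4\cdot\frac{q_\phi}{H^2}\,(1-2\zeta)_+^2 .$$

Now replace $\phi$ by $\phi(g\,\cdot)$ and let $g\to\infty$. Then $V(q)\to H^2$ for each $q>0$, so $q_\phi\to H^2$ and $\zeta\to0$. Also, $\mathbb E[Z\phi(gHZ)]\to H\sqrt{2/\pi}$. The lower and upper bounds both tend to $\pi/4$. ∎

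## C Proof of Theorem 2

Fix $c<c_1<c_2<c_*$. Constants depend only on $\phi,c,c_1,c_2$.

**Step 1: The chain follows a stack.** For $2\le l\le L$, let $M\kappa_l$ be the KL divergence of the parameters of layer $l$. Then $\sum_l\kappa_l\le cL$. Let $A_l=\mathbb E[W_l]/\sqrt M$, and let $\beta_l$ and $s_l$ be the means and standard deviations of the biases. Write $\omega_{ij}$ for the standard deviations of the entries of $W_l$. Define
$$X_l=(m_l,\rho_l)=(A_lh_{l-1},\,|h_{l-1}|),\qquad T_l=(\beta_l,s_l,A_{l+1})\quad(l<L).$$

Given the earlier layers, the coordinates of $z_l$ are independent Gaussians. Their means are $m_{l,i}+\beta_{l,i}$, and their variances are
$$t_i^2=s_{l,i}^2+\frac1M\sum_j\omega_{ij}^2h_{l-1,j}^2 .$$
This transition kernel does not depend on the input. Put $\tau_i^2=s_{l,i}^2+\rho_l^2$. The triangle inequality gives
$$\|t-\tau\|_2^2\le\frac{H^2}M\sum_{i,j}(\omega_{ij}-1)^2\le2H^2\kappa_l .\tag{2}$$

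Write $T_l(X_l)=(A_{l+1}u,\rho')$. Take expectations conditionally on $h_{l-1}$, and put $\nu^2=\mathbb E\|h_l\|_2^2$. Independence and boundedness of the coordinates give
$$\mathbb E\|A_{l+1}(h_l-\mathbb Eh_l)\|_2^2\le H^2\|A_{l+1}\|_F^2,\qquad \mathbb E(\|h_l\|_2-\nu)^2\le\frac{\operatorname{Var}\|h_l\|_2^2}{\nu^2}\le H^2 .$$
Both $\|\mathbb Eh_l-u\|_2$ and $|\nu-\sqrt M\rho'|$ are at most $\Lambda\|t-\tau\|_2$. Hence
$$\mathbb E\big[\sqrt M\,|X_{l+1}-T_l(X_l)|\ \big|\ h_{l-1}\big]\le H(1+\sqrt{2\kappa_{l+1}})(1+\Lambda\sqrt{2\kappa_l})\le C(1+\kappa_l+\kappa_{l+1}).\tag{3}$$

**Step 2: Drift at good layers.** Call $l\in\{2,\dots,L\}$ *good* if
$$\sum_{i=j}^l\kappa_i\le c_1(l-j+1)\qquad\text{for all }2\le j\le l .$$
Take the largest index that is not good, remove an interval $[j,l]$ that violates this inequality, and repeat below $j$. The removed intervals are disjoint, and their total length is at most $cL/c_1$. So at least $(1-c/c_1)L-1$ indices are good.

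For good $l$, the stack $S_{j,l}=(T_j,\dots,T_{l-1})$ costs at most $c_1(l-j+1)$. This is at most $c_2(l-j)$ when $l-j$ is large. Use (1) for long stacks and Lemma 9 for short ones. For some $\eta_1>0$ we obtain
$$\operatorname{Lip}(S_{j,l})\le C_1e^{-\eta_1(l-j)}\qquad(2\le j\le l).$$

Define a deterministic trajectory by $\bar X_2=(0,0)$ and $\bar X_{l+1}=T_l(\bar X_l)$. Put $Y_l=\sqrt M\,|X_l-\bar X_l|$. We have the telescoping identity
$$X_l-S_{j,l}(X_j)=\sum_{i=j}^{l-1}\big(S_{i+1,l}(X_{i+1})-S_{i+1,l}(T_i(X_i))\big).$$
For good $l$, apply (3) and $\kappa_i+\kappa_{i+1}\le c_1(l-i+1)$ to get
$$\mathbb E[Y_l\mid h_{j-1}]\le C_1e^{-\eta_1(l-j)}Y_j+C_2 .\tag{4}$$
Also, $Y_2\le\sqrt MH(1+\sqrt{2\kappa_2})$ and $\kappa_2\le c_1l$. Taking $j=2$ gives $\mathbb EY_l\le C_3\sqrt M$ for every good $l$ and every input.

**Step 3: Overlap at good layers.** Put $R=8C_2$, and let $l\ge3$ be good. The layer $T_{l-1}$ is $2c_1$-cheap. By Lemma 10, $\bar\rho_l\ge2\rho_{\min}$ for a constant $\rho_{\min}>0$. Let $M\ge M_0=(R/\rho_{\min})^2$, and suppose $Y_l\le R$. Then $\rho_l\ge\rho_{\min}$.

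It follows that at least $p_0M$ indices $j$ have $h_{l-1,j}^2\ge\rho_{\min}^2/2$, where $p_0=\rho_{\min}^2/(2H^2)$. In each row $i$ we have $\sum_jr(\omega_{ij}^2)\le2c_1M$. So at most $p_0M/2$ indices have $r(\omega_{ij}^2)>4c_1/p_0$, and at the other indices $\omega_{ij}$ is bounded below. Therefore $t_i\ge t_{\min}$ for *every* $i$, with a constant $t_{\min}>0$.

Take two values of $h_{l-1}$ with $Y_l+Y_l'\le R$. Then $\|m_l-m_l'\|_2\le R$, and (2) gives $\|t-t'\|_2\le R+2H\sqrt{2c_1}$. The Hellinger affinity of the two conditional laws of $z_l$ is
$$\prod_i\sqrt{\frac{2t_it_i'}{t_i^2+t_i'^2}}\exp\Big(-\frac{(m_{l,i}-m'_{l,i})^2}{4(t_i^2+t_i'^2)}\Big)\ge\exp\Big(-\frac{\|m_l-m_l'\|_2^2+\|t-t'\|_2^2}{4t_{\min}^2}\Big).$$
By Le Cam's inequality, $1-\mathrm{TV}$ is at least half the squared affinity. The two conditional laws of $h_l$ thus have total variation distance at most $1-\delta$, for a constant $\delta\in(0,1)$.

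**Step 4: Coupling.** Choose $n_1\ge1$ with $C_1e^{-\eta_1n_1}\le\frac12$. Select good indices $3\le l_1<\dots<l_J$ with gaps at least $n_1$ and
$$J\ge\big((1-c/c_1)L-2\big)/n_1.$$
We may assume $J\ge1$, since bounded $L$ is covered by enlarging $C$.

Run the chains for $x$ and $x'$ with a maximal coupling at each step. Once equal, they remain equal. Define
$$I_a=\mathbf 1\{h_{l_a-1}\ne h'_{l_a-1}\},\qquad D_a=Y_{l_a}+Y'_{l_a},\qquad U_a=I_a(R'+D_a),\qquad R'=\frac R{2\delta}.$$
Condition on both chains up to layer $l_a-1$. By (4), $\mathbb ED_{a+1}\le D_a/2+R/4$. There are three cases.

- If $I_a=0$, then $U_{a+1}=0$.
- If $I_a=1$ and $D_a\le R$, Step 3 gives $\mathbb EU_{a+1}\le(1-\delta)R'+D_a/2+R/4\le(1-\delta/2)U_a$.
- If $I_a=1$ and $D_a>R$, then $\mathbb EU_{a+1}\le R'+3D_a/4\le(1-\delta/6)U_a$.

Thus
$$\mathbb P(h_L\ne h_L')\le \mathbb EU_J/R'\le(1-\delta/6)^{J-1}\big(1+2C_3\sqrt M/R'\big).$$
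This proves the first bound.

Finally, let $K=\mathrm{KL}(Q,P)$. The output-layer means have squared norm at most $2K$, and each output-layer variance is at most $2+4K$. So $\mathbb E[f^p\mid h_L]$ is bounded by $C(1+K)$ for $p=1,2$, and it is the same function of $h_L$ for every input. The second bound follows from the first, using $K\le cLM$ and decreasing $\eta$. ∎

## D Proof of Theorem 3

### D.1 Relays

Put $v_0=H^2+1$. A bounded function on $\mathbb R$ is neither strictly convex nor strictly concave. By Lemma 8, there is therefore a $b_0$ with
$$\partial_vG_2(b_0,v_0)=0.\tag{5}$$
Let $\rho_0=G_2(b_0,v_0)^{1/2}\in(0,H)$.

The *plain layer* with scalar parameters $(b,s,a)$ is $(b\mathbf 1,\,s\mathbf 1,\,a\mathbf 1\mathbf 1^\top/k)$. It costs $\frac12(a^2+b^2+r(s^2))$. At a state $(\theta\mathbf 1,\rho)$ with $\theta=-b$, its output has $\theta'=0$ and $\rho'^2=V(\rho^2+s^2)$. By parity, its Jacobian in $(\theta,\rho)$ is diagonal there, and
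$$\partial\theta'/\partial\theta=a\gamma(\rho^2+s^2).\tag{6}$$

A stack that ends in a plain layer maps $(\theta\mathbf 1,\rho)$ to $(F(\theta,\rho)\mathbf 1,\Psi(\theta,\rho))$, for smooth functions $F$ and $\Psi$. Call it a *relay* if its last layer has $|a|\le2/\gamma(v_0)$ and
$$F(0,\rho_0)=0,\qquad\partial_\theta F(0,\rho_0)=1 .$$

**Lemma 11** (*Cheap relays*). For every $c>c_*$, there are relays of arbitrarily large length $n$ and cost at most $cn$.

*Proof.* Fix $c_1\in(c_*,c)$ and a small $\varepsilon>0$. Constants may depend on $\phi,c_1,\varepsilon$, but not on length or width. By (1), for infinitely many $n$ there is a stack $(T_1,\dots,T_n)$ of cost at most $c_1n$, with a trajectory along which its Jacobian has norm at least $e^{-\varepsilon n}$.

*Trimming.* Let $B=8c_1/\varepsilon$. At most $\varepsilon n/8$ layers are not $B$-cheap. For large $n$, we can therefore choose $j\in[\varepsilon n/2,\varepsilon n]$ and $j'\ge(1-\varepsilon)n$ such that $T_j$, $T_{j+1}$ and $T_{j'}$ are $B$-cheap. At least $n_B$ cheap layers precede $T_j$.

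Keep $S=(T_{j+1},\dots,T_{j'})$. By Lemmas 9 and 10, its initial state $(m,\rho)$ and final state $(\hat m,\hat\rho)$ satisfy
$$|m|,\ |\hat m|\le C,\qquad \rho^2,\ \hat\rho^2\ge q_\phi+\eta_B .$$
Apply Lemma 9 to the two discarded pieces. The Jacobian of $S$ at $(m,\rho)$ has norm at least $e^{-\varepsilon_1n}$, where
$$\varepsilon_1=\varepsilon+\varepsilon\log\big(\Lambda^2(1+2c_1/\varepsilon)\big).$$
Hence some unit tangent $\xi$, of the form $(\xi_0,0)$ or $(0,1)$, has an image of norm at least $\frac12e^{-\varepsilon_1n}$.

*Entering the stack.* We start from the state $(0,\rho_0)$ with tangent $(\mathbf 1,0)$. Put $q_1=q_\phi+\eta_B/2$. By Lemma 8 and compactness, there is an $s_0>0$ such that $q-V(q+s_0^2)$ is bounded below by a positive constant on $[q_1,H^2]$. By monotonicity, $V(q+s_0^2)<q_1$ for $q\le q_1$.

So a bounded number of plain layers $(0,s_0,1)$ leads to a state $(0,\rho_1)$ with $\rho_1^2\le q_1$. By (6), the tangent is a fixed positive multiple of $(\mathbf 1,0)$. Append one more layer with $s=s_0\mathbf 1$, chosen as follows.

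- If $\xi=(\xi_0,0)$, take $\beta=0$ and $A=\xi_0\mathbf 1^\top/k$. Then $\|A\|_F=1$.
- If $\xi=(0,1)$, take $A=0$ and $\beta=b\mathbf 1$. Choose $b$ so that $G_2(b,\rho_1^2+s_0^2)<q_1$ and $\partial_\mu G_2(b,\rho_1^2+s_0^2)\ne0$. By continuity and analyticity, every sufficiently small $b\neq0$ works.

In both cases the new state is $(0,\rho_2)$, with $1/C\le\rho_2\le\rho$. The new tangent is a multiple of $\xi$ with norm at least $1/C$.

Now append $S$, replacing its first layer $(\beta,s,A)$ by
$$\Big(\beta+m,\ \sqrt{s^2+\rho^2-\rho_2^2},\ A\Big).$$
This layer has bounded cost, because $r(a+d)\le r(a)+d$ for $d\ge0$. Its output at $(0,\rho_2)$ equals the original output at $(m,\rho)$. Its $m$-derivative is unchanged, and its $\rho$-derivative is multiplied by $\rho_2/\rho\ge1/C$. We thus arrive at $(\hat m,\hat\rho)$ with a tangent $(\dot m,\dot\rho)$ of norm at least $e^{-\varepsilon_1n}/C$.

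*Leaving the stack.* Since $G_1(\cdot,v_0)$ is not affine, there is a $b_1$ with $\partial_vG_1(b_1,v_0)\ne0$. Append a layer with $\beta=b\mathbf 1-\hat m$ and $s_i^2=v_0-\hat\rho^2\in[1,v_0]$, where $b\in\{0,b_1\}$. In this layer,
$$\dot u=\partial_\mu G_1(b,v_0)\,\dot m+2\hat\rho\,\partial_vG_1(b,v_0)\,\dot\rho\,\mathbf 1 .$$
For $b=0$ this equals $\gamma(v_0)\dot m$. The two values of $\dot u$ together therefore control both $|\dot m|$ and $|\dot\rho|$. So one choice of $b$ gives $|\dot u|\ge e^{-\varepsilon_1n}/C$.

Make that choice and take $A=\mathbf 1\dot u^\top/(k|\dot u|)$, which has Frobenius norm one. The signal becomes $\theta_1\mathbf 1$ with $|\theta_1|\le H$, and its tangent is $|\dot u|\mathbf 1$.

*Amplifying.* Append plain layers with $s=1$ and $a=2/\gamma(v_0)$. Take $b=-\theta_1$ in the first and $b=0$ afterwards. By (6), each at least doubles the signal tangent. After at most $2\varepsilon_1n+O(1)$ such layers, and at least one, the tangent is at least one. Decrease the last $a$ to make it exactly one.

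The result is a relay of length at least $(1-2\varepsilon)n$ and cost at most
$$c_1n+4\varepsilon_1n/\gamma(v_0)^2+O(1).$$
Since $\varepsilon_1\to0$ as $\varepsilon\to0$, the lemma follows by taking $\varepsilon$ small and then $n$ large. ∎

Two operations preserve relays. First, by (6), we can lengthen a relay by one plain layer at a cost of at most $\frac12\gamma(v_0)^{-2}$. Second, we can multiply its width by any integer $d$, by repeating each coordinate $d$ times and replacing each $A$ by $A\otimes(\mathbf 1\mathbf 1^\top/d)$. This changes neither the cost nor $F$ and $\Psi$.

### D.2 Restoring the Signal

We use Theorem 2 of Hornik (1991): if $g:\mathbb R\to\mathbb R$ is continuous, bounded and nonconstant, then finite sums $\sum_i\lambda_ig(a_i\cdot x+d_i)$ are uniformly dense in the continuous functions on any compact subset of Euclidean space.

Fix $\Delta>0$. Write $f_0(x)=y_0+\Delta w_0(x)$, where $w_0$ takes values in $[0,J]$ for an integer $J$. Let $\psi$ be continuous and nondecreasing, with $\psi=j$ on $[j-\frac14,j+\frac14]$ for every integer $j$. Choose
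$$\tilde\psi(w)=\sum_{i=1}^p\lambda_iG_1(a_iw+d_i,v_0),\qquad \tilde w(x)=\sum_{i=1}^p\lambda_i'\phi(a_i'\cdot x+d_i'),$$
such that $|\tilde\psi-\psi|\le\frac1{16}$ on $[-1,J+2]$ and $|\tilde w-w_0|\le\frac1{16}$ on $\mathcal X$.

Take a relay of length $n$ and width $k>p$, and put $\delta=k^{-1/2}$. Extend the vectors $(a_i)$, $(\lambda_i)$ and $(\lambda_i')$ by zeros to $\mathbb R^k$. In the last layer, replace the matrix $a\mathbf 1\mathbf 1^\top/k$ by $a\nu\mathbf 1^\top/k$, where $\nu_i=a_i/\delta$. The outgoing signal is now $F\nu$. Then append the layer
$$\beta=(d_1,\dots,d_p,b_0,\dots,b_0),\qquad s_i^2=v_0-\Psi(0,\rho_0)^2,\qquad A=\delta\,\mathbf 1\lambda^\top .$$
Call the resulting stack a *cycle*.

We have $|\nu|^2=\sum_ia_i^2$ and $\|\delta\mathbf 1\lambda^\top\|_F^2=\sum_i\lambda_i^2$. So the added cost is bounded independently of $n$ and $k$. Fix $c'\in(c_*,c)$. Lemma 11 and the lengthening operation give two cycles, of lengths $n+1$ and $n+2$, each costing at most $c'$ per layer. With $n$ fixed, their common width $k$ can be taken arbitrarily large.

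For $j=0,\dots,J$, define
$$U_j=\big\{(\delta w\mathbf 1,\rho):\ j-\tfrac14\le w\le j+\tfrac54,\ \ |\rho-\rho_0|\le\delta^{3/2}\big\},$$
$$U_j^-=\big\{(\delta w\mathbf 1,\rho):\ j-\tfrac18\le w\le j+\tfrac98,\ \ |\rho-\rho_0|\le\tfrac12\delta^{3/2}\big\}.$$

**Lemma 12** (*Invariant sets*). For large $k$, both cycles map $U_j$ into $U_j^-$ for every $j$.

*Proof.* The implied constants below do not depend on $k$. On $U_j$, Taylor's theorem gives
$$F=\delta w+O(\delta^{3/2}),\qquad \Psi=\Psi(0,\rho_0)+O(\delta).$$
All Gaussian variances in the appended layer are therefore $v_0+O(\delta)$. Its means are $a_iw+d_i+O(\delta^{1/2})$ for $i\le p$, and $b_0$ for $i>p$. By (5), its output $(\delta w'\mathbf 1,\rho')$ satisfies
$$w'=\tilde\psi(w)+O(\delta^{1/2}),\qquad\rho'^2=G_2(b_0,v_0+O(\delta))+O(p/k)=\rho_0^2+O(\delta^2).$$
Since $\psi(w)\in[j,j+1]$, the output lies in $U_j^-$ when $k$ is large. ∎

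### D.3 The Mean-Field Distribution

Fix a large $k$. For large $L$, the integer $L-1$ is a sum of copies of $n+1$ and $n+2$. Concatenate cycles accordingly into $(T_2,\dots,T_L)$, and write $T_l=(\beta_l,s_l,A_{l+1})$. Put $A_2=\delta\mathbf 1\lambda'^\top$.

Split each hidden layer into $k$ groups of $d=\lfloor M/k\rfloor$ neurons, leaving fewer than $k$ unused. For a small $\omega>0$, define $Q$ as follows.

- **First layer.** In group $i\le p$, the weights have mean $\sqrt D\,a_i'$ and the biases are $\mathcal N(d_i',\omega^2)$. In the other groups, the weights have mean zero and the biases are $\mathcal N(b_0,v_0)$. All these weights have variance $\omega^2$.
- **Layers $2\le l\le L$.** Biases in group $i$ are $\mathcal N(\beta_{l,i},s_{l,i}^2)$. Weights from group $i'$ to group $i$ are $\mathcal N(\sqrt M(A_l)_{ii'}/d,\,1)$.
- **Output layer.** Weights from group $i$ have mean $\sqrt M\Delta\lambda_i/d$, and those from unused neurons have mean zero. The bias has mean $y_0$. All variances are $\omega^2$.

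All remaining parameters follow the prior. The weights of layer $l\in\{2,\dots,L\}$ contribute exactly $M\|A_l\|_F^2/2$ to the KL divergence, and $d\le M/k$. Therefore
$$\mathrm{KL}(Q,P)\le M\sum_l\operatorname{cost}(T_l)+CM\le c'LM+CM .$$
This is at most $cLM$ for large $L$.

Fix $x\in\mathcal X$, and let $j=\lfloor w_0(x)\rfloor$. Let $\bar u_l\in\mathbb R^k$ be the vector of group averages of $h_l$, and put $X_{l+1}=(A_{l+1}\bar u_l,|h_l|)$. As $M\to\infty$, the state $X_2$ converges to a deterministic state of the form
$$\big(\delta(\tilde w(x)+O(\omega))\mathbf 1,\ \ \rho_0+O(\delta^2)+O(\omega)\big),$$
uniformly in $x$. This lies in $U_j^-$ if $k$ was chosen large and $\omega$ is then chosen small.

For $l\ge2$, given $h_{l-1}$, the preactivations in group $i$ are independent with law $\mathcal N(m_{l,i}+\beta_{l,i},\,\rho_l^2+s_{l,i}^2)$. Apply Hoeffding's inequality to the group averages of $h_l$ and $h_l^2$. Only finitely many distinct layers occur, and unused neurons change $|h_l|^2$ by $O(k/M)$. So for each $\zeta>0$ there is an $\eta>0$ such that, for large $M$,
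$$\mathbb P\big(|X_{l+1}-T_l(X_l)|>\zeta\big)\le e^{-2\eta M}.$$
The same bound holds for the distance from $X_2$ to its limit. Both bounds are uniform in $x$ and $l$.

The layers are Lipschitz and the cycles have fixed lengths. Choose $\zeta<\delta^{3/2}/8$ so small that errors of size $\zeta$ in every layer accumulate to less than $\delta^{3/2}/8$ over a cycle. The signal in $X_2$, and at the end of each cycle, is exactly a multiple of $\mathbf 1$. By Lemma 12 and induction, $X_{L+1}\in U_j$ with probability at least $1-Le^{-2\eta M}\ge1-e^{-\eta M}$.

On this event,
$$\mathbb E[f(x)\mid h_L]=y_0+\Delta\,\lambda^\top\bar u_L$$
is within $5\Delta/4$ of $f_0(x)$. Off the event, it is still bounded by a constant. The conditional variance of $f(x)$ is at most $\omega^2(1+H^2)$. Hence
$$\mathbb E_Q(f(x)-f_0(x))^2\le2\Delta^2+\omega^2(1+H^2)+Ce^{-\eta M}.$$
Choosing $\Delta$ and $\omega$ small and $M_0$ large completes the proof. ∎

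## E Proof of Theorem 1

Put
$$\mathcal E(Q)=\frac1N\sum_n\mathbb E_Q(f(x_n)-\tilde y_n)^2,\qquad \alpha_M=\frac N{2\sigma^2LM}\to\frac{c_0}{v_f}.$$
Replacing $y_n$ by $\tilde y_n$ changes the ELBO by a constant. So $Q^*$ minimizes
$$\Phi(Q)=\alpha_M\,\mathcal E(Q)+\frac{\mathrm{KL}(Q,P)}{LM}.$$
By (A2), $\bar y$ is bounded and $\frac1N\sum_n(\tilde y_n-\bar y)^2\to v_f$.

We compare $Q^*$ with two distributions. For the first, keep the hidden layers at the prior, and give the output weights the law $\mathcal N(0,\omega^2)$ and the output bias the law $\mathcal N(\bar y,\omega^2)$. This has KL divergence $O(M)$ and $\mathcal E\le v_f+\omega^2(1+H^2)+o(1)$. The second is given by Theorem 3. Letting $\omega,\varepsilon\to0$ and $c\downarrow c_*$ yields
$$\limsup\Phi(Q^*)\le\min(c_0,c_*).\tag{7}$$

Suppose that $\mathrm{KL}(Q^*,P)\le cLM$ along a subsequence, with $c<c_*$. By Theorem 2 and (A1), the first two moments of $f(x)$ vary by $o(1)$ over all $x$. Expanding the square in $\mathcal E$ gives, uniformly in $x$ along this subsequence,
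$$\Phi(Q^*)=c_0+\alpha_M\,\mathbb E_{Q^*}(f(x)-\bar y)^2+\frac{\mathrm{KL}(Q^*,P)}{LM}+o(1).\tag{8}$$

If $c_0<c_*$, then (7) shows that (8) applies to the whole sequence. Comparing (7) and (8) proves part 1.

If $c_0>c_*$, then (8) would contradict (7) on any subsequence. Hence $\liminf\mathrm{KL}(Q^*,P)/(LM)\ge c_*$. By (7), this ratio converges to $c_*$ and $\mathcal E(Q^*)\to0$. Together with (A2), this proves part 2. ∎

## F Proof of Proposition 5

List the distinct points of $\mathcal X$ as $x^1,\dots,x^J$. Under the prior, given the previous layer, the preactivations of a neuron in layer $l$ at these points have law $\mathcal N(0,\Sigma_l)$, independently across neurons. Here
$$(\Sigma_1)_{ij}=1+\frac{x^i\cdot x^j}D,\qquad(\Sigma_{l+1})_{ij}=1+\frac{h_l(x^i)\cdot h_l(x^j)}M .$$
Define the continuous map $\mathcal K(\Sigma)_{ij}=1+\mathbb E\,\phi(U_i)\phi(U_j)$, where $U\sim\mathcal N(0,\Sigma)$. Hoeffding's inequality and (A1) give
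$$\max_{l\le L}\|\Sigma_{l+1}-\mathcal K(\Sigma_l)\|\to0\quad\text{in probability.}\tag{9}$$

**The deterministic orbit is nondegenerate.** Let $\alpha_n(v)$ be the coefficients of $\phi(\sqrt v\,\cdot)$ in the orthonormal Hermite basis $(\mathrm{He}_n)$. Suppose that $\Sigma$ has positive diagonal and off-diagonal correlations $\varrho_{ij}\in(-1,1)$, as $\Sigma_1$ does. If $\sum_j\lambda_j\phi(U_j)=0$ almost surely, then for each $n$,
$$\sum_j\lambda_j\,\alpha_n(\Sigma_{jj})\,\mathrm{He}_n\big(U_j/\sqrt{\Sigma_{jj}}\big)=0 .$$
The Gram matrix $(\varrho_{ij}^n)$ of these Hermite polynomials tends to the identity. So $\lambda_j\alpha_n(\Sigma_{jj})=0$ for all large $n$. Since $\phi$ is not a polynomial, $\lambda=0$. By induction, $\mathcal K^l(\Sigma_1)$ is positive definite for all $l\ge1$.

**An invariant set.** Let $e_j(\Sigma)=\operatorname{Var}(U_j\mid U_{-j})/\Sigma_{jj}$. The matrix $\mathcal K(\Sigma)$ is the Gram matrix of the variables $Z+\phi(U_j)$, with $Z$ independent of $U$. The squared distance from the $j$th variable to the span of the others is at least $\mathbb E\operatorname{Var}(\phi(U_j)\mid U_{-j})$. Expanding this in Hermite polynomials gives
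$$e_j(\mathcal K(\Sigma))\ge g(\Sigma_{jj},e_j(\Sigma)),\qquad g(v,e)=\frac{\sum_n\alpha_n(v)^2\big(1-(1-e)^n\big)}{1+V(v)} .$$

The function $g$ is nondecreasing in $e$, and
$$\sum_nn\,\alpha_n(v_*)^2=v_*\chi>1+V(v_*).$$
Truncate this sum and use continuity in $v$. We find $\zeta,\bar e>0$ such that $g(v,e)>e$ whenever $|\log(v/v_*)|\le\zeta$ and $0<e\le\bar e$.

By Lemma 8, the map $v\mapsto1+V(v)$ contracts $\log v$ by a factor of at most $H^2/(1+H^2)$. In particular, its fixed point $v_*$ is unique and attracts all orbits. For $0<e_0\le\bar e$, the set
$$\mathcal G=\big\{\Sigma\succeq0:\ |\log(\Sigma_{jj}/v_*)|\le\zeta\ \text{ and }\ e_j(\Sigma)\ge e_0\ \text{ for all }j\big\}$$
is compact and consists of positive definite matrices. The map $\mathcal K$ sends it into its interior. If $e_0$ is small enough, the orbit of $\Sigma_1$ enters this interior after finitely many steps. By (9), $\Sigma_{L+1}\in\mathcal G$ with probability tending to one.

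**Conclusion.** Given the hidden layers, $(f(x^j))_j\sim\mathcal N(0,\Sigma_{L+1})$. So for each $\varepsilon>0$, the event $\max_j|f(x^j)-f_0(x^j)|\le\varepsilon$ has prior probability at least some $p_\varepsilon>0$, for all large $M$.

The exact posterior minimizes $N\mathcal E/(2\sigma^2)+\mathrm{KL}(\cdot,P)$ over all distributions. Comparing it with the prior conditioned on this event gives
$$\mathcal E(\Pi)\le\varepsilon^2+o(1)+\frac{2\sigma^2}N\log\frac1{p_\varepsilon}.$$
Let $M\to\infty$ and then $\varepsilon\to0$. The claim follows from (A2). ∎
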